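# Online Anomaly Thresholding when the Distribution Shifts but the Threshold Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sequences allow an online anomaly detector to threshold $T$ i.i.d. scores at an unknown quantile, without labels, making no mistakes and about $\sqrt T$ abstentions. The no-mistake guarantee survives any distribution shift that leaves this quantile in place. We ask what such shifts cost in abstentions, and find that they can cost everything: without further structure, linearly many abstentions are necessary. We determine the minimax number of abstentions up to constant factors in three settings. At a fixed confidence level, it is (1) $\sqrt{HT\log H}$ with $H\ge2$ change points, (2) $\sqrt{T\log T\log\log T}$ when two unlabeled sources are interleaved, and (3) $T^{2/3}\log^{1/3}T$ when all densities are at most 2 with respect to an unknown reference distribution. For an arbitrary family of distributions, an eluder-type dimension of its convex hull determines the answer up to logarithmic factors, and decides exactly when a vanishing abstention rate is possible. One algorithm attains all these bounds without knowing which setting it faces.

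## 1. Introduction and Motivation

An online anomaly detector turns each incoming score into a decision by comparing it with a threshold. Sun, Sankararaman and Narayanaswamy (2024) model this task by calling a score anomalous when it exceeds the $p$th quantile of its own distribution. Their algorithm keeps a confidence sequence (CS) for the quantile and abstains on scores that fall inside it. On an i.i.d. stream, with high probability, it makes no mistakes and $\widetilde O(\sqrt T)$ abstains.

To handle non-stationarity, Sun et al. introduce a distance $\mathrm{Shift}(f,g,p)$, which vanishes exactly when $f$ and $g$ have the same $p$th quantile. Their analysis treats distributions at distance zero as interchangeable. In particular, the proof of their Theorem 5 applies the i.i.d. guarantees to a union of samples that share only this quantile.

Such *zero-shift* streams arise naturally. Suppose anomalies arrive at a known rate, and the scoring model separates them from benign samples at a fixed but unknown threshold. Easy and borderline samples may come and go, yet the shift is always zero. The CS remains valid, because the true labels are still i.i.d. This leads to our question.

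> *Is a distribution shift that never moves the threshold free? If not, how many abstains does it cost?*

It is not free. A sample far from the threshold says nothing about where exactly the threshold lies. When borderline samples become more frequent, the detector goes through another cold start, even though everything it has learned is still correct.

### 1.1. Desiderata for zero-shift streams

We look for a single algorithm with three properties.

**(i) Safety:** With probability $1-\alpha$, it makes no mistake, on every zero-shift stream.

**(ii) Optimal abstention:** On each structured class of streams, it abstains about as rarely as the best safe algorithm designed for that class.

**(iii) No structural knowledge:** Its only inputs are $p$, $\alpha$ and $T$.

### 1.2. Main result and technical contributions

Algorithm 1, which intersects confidence intervals over dyadic blocks of time, has all three properties. Its ingredients are standard. Our contributions are its analysis and the matching lower bounds.

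**1. Zero shift can force linear abstention.** Theorem 1 constructs streams that send any algorithm through repeated cold starts while the threshold stays fixed.

**2. Sharp rates for three classes.** Theorems 3–5 give the minimax number of abstains, including every logarithm and the dependence on $\alpha$. A CS that pools all past samples can be polynomially worse (Proposition 7).

**3. A characterization for every family.** Theorem 6 shows that the *ladder dimension* of a family of distributions governs the number of abstains, and that Algorithm 1 is near-optimal for all families simultaneously.

| Zero-shift stream | Pooled CS | Optimal, attained by Algorithm 1 |
|---|---|---|
| i.i.d. | $\widetilde O(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $H\ge2$ change points | $\Omega(H\sqrt T)$ | $\Theta(\sqrt{HT\log H})$ |
| $K\ge 2$ hidden sources | $\Omega(K\sqrt T)$ | $\Theta(\sqrt{KT\log T\cdot\log(K\log T)})$ |
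| Densities at most $K$, $K\ge2$ | $\Omega(K^{1/2}T^{3/4})$ | $\Theta(K^{1/3}T^{2/3}\log^{1/3}T)$ |
| Unrestricted | $\Theta(T)$ | $\Theta(T)$ |

*Table 1: Worst-case expected abstains, for fixed $p,\alpha$ and for $H,K$ up to order $\sqrt T$.*

## 2. Notations and Problem Formulation

Fix $p\in(0,1)$ and $\alpha\in(0,1/20]$. Write $\bar p=\min(p,1-p)$ and $\beta=\ln(T/\alpha)$. The positive constants $c,C,T_0$, and those hidden in $\asymp$, depend only on $p$ (and on $\gamma$ in Theorem 5). We assume $T\ge T_0$ throughout.

### 2.1. Online Data Stream

**Definition 2.1 (Zero-shift stream).** Independent scores $S_t\sim f_t$, $t\in[T]$, form a zero-shift stream if every $f_t$ is atomless and there is a $\theta\in\mathbb R$ with $f_t((-\infty,\theta])=p$ for all $t$. The true label at time $t$ is $y_t=\mathbf 1(S_t>\theta)$.

If several values of $\theta$ qualify, they give the same labels almost surely.

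### 2.2. Algorithms and Performance Measures

At time $t$, a possibly randomized algorithm sees $S_1,\dots,S_t$ and outputs $\hat y_t\in\{0,1,*\}$. It never sees a true label. *Abstains* counts the times with $\hat y_t=*$, and *Mistakes* counts those with $\hat y_t=1-y_t$.

**Definition 2.2 (Safety).** An algorithm is *safe* on a class $\mathcal C$ of streams if $\mathbb P[\text{Mistakes}\ge1]\le\alpha$ on every stream in $\mathcal C$. Let

$$\mathrm{Abs}^*(\mathcal C)=\inf_{\text{safe on }\mathcal C}\ \sup_{\text{streams in }\mathcal C}\ \mathbb E[\text{Abstains}].$$

All our sharp rates are values of the function

$$R(N)=\min\Big\{T,\ \sqrt{NT\ln(N/\alpha)}\Big\},\qquad 1\le N\le T.$$

Here $N$ is the number of cold starts that the class can force.

## 3. Lower Bound: A fixed threshold can force repeated cold starts

The hard streams hide $\theta$ in a Cantor set. Stage $j$ tests the algorithm on the $j$th digit of $\theta$.

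**Definition 3.1 (Cantor streams).** Take positive integers $N,L,m$ with $NL\le T$, and $\varepsilon>0$ with $3^m\varepsilon\le\bar p/2$. For $\omega\in\{0,1\}^N$, let $\theta=\sum_{i\le N}2\omega_i3^{-i}$. For $j\in[N]$, define the following.

- $I_j$ is the closed interval of length $3^{1-j}$ with left endpoint $\sum_{i<j}2\omega_i3^{-i}$. The *probe* $P_j$ is its open middle third.
- Split $[N]$ into consecutive runs of $m$ indices, the last possibly shorter. Set $J_j=I_k$, where $k$ is the first index in the run of $j$.
- The distribution $g_j$ has density $\varepsilon3^j$ on $J_j$. Its remaining mass is uniform on each of $[-1,0)$ and $(1,2]$, divided so that $g_j((-\infty,\theta])=p$.

The stream indexed by $\omega$ uses $g_j$ during *stage* $j$, the times $(j-1)L<t\le jL$. It uses $g_N$ after time $NL$.

We have $g_j(J_j)\le3^m\varepsilon\le\bar p/2$, so both outer masses are at least $\bar p/2$. Also $g_j(P_j)=\varepsilon$, and every point of $P_j$ has label $1-\omega_j$.

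**Theorem 1 (Main lower bound).** Consider the $2^N$ Cantor streams.

(a) If $\varepsilon L\ge1$ and $54L\varepsilon^2\le\bar p\ln(N/\alpha)$, every algorithm that is safe on them has $\mathbb E[\text{Abstains}]\ge\varepsilon LN/40$ on one of them.

(b) If $54L\varepsilon^2\le\bar p$, every algorithm has $\mathbb E[\text{Mistakes}+\text{Abstains}]\ge\varepsilon LN/3$ on one of them.

Taking $L=m=1$, $N=T$ and $\varepsilon=\bar p/54$ in (b) shows that no algorithm has sublinear mistakes and abstains on all zero-shift streams.

**Proof sketch.** Flipping $\omega_j$ reverses the label on $P_j$ but changes the first $j$ stages only slightly. Labeling a probe sample therefore risks a mistake, and the $N$ stages must share a total risk of $\alpha$. Appendix B has the proof.

## 4. Special Case I: Change points of magnitude zero

A *dyadic block* is a set $B=\{(k-1)n+1,\dots,kn\}\subseteq[T]$, where $n$ is a power of two. Define

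$$Z_B(x)=\#\{s\in B:S_s\le x\}-p|B|,\qquad b_n=\sqrt{n\ln\frac{T}{n\alpha}}.$$

> **Algorithm 1: Thresholding with dyadic blocks**
>
> **Input:** $p,\alpha,T$. At each time $t$, receive $S_t$.
>
> 1. If $Z_B(S_t)>b_{|B|}$ for some dyadic $B\subseteq[t-1]$, output $1$.
> 2. Otherwise, if $Z_B(S_t)<-b_{|B|}$ for some dyadic $B\subseteq[t-1]$, output $0$.
> 3. Otherwise, abstain.

Each block contributes at most two order statistics as thresholds. With linear-time selection, the total running time is $O(T\log T)$.

**Proposition 2.** Algorithm 1 is safe on all zero-shift streams.

**Theorem 3 (Change points).** Let $0\le H<T$, and let $\mathcal C$ consist of the zero-shift streams with $f_t\ne f_{t+1}$ for at most $H$ values of $t$. Then $\mathrm{Abs}^*(\mathcal C)\asymp R(H+1)$, and Algorithm 1 attains this order.

**Remark 3.1.** This is the cost of solving $H+1$ unrelated i.i.d. problems of equal length, each at level $\alpha/(H+1)$. In the worst case, sharing a threshold does not help the segments at all.

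## 5. Special Case II: Interleaved hidden sources

Suppose the scores come from $K$ sources, such as sensors, which take turns in an arbitrary order. The algorithm knows neither their distributions nor which source produced a given score.

**Theorem 4 (Hidden sources).** Let $K\ge2$ and $K\ln(1/\alpha)\le\sqrt T$. Let $\mathcal C$ consist of the zero-shift streams in which $f_t$ takes at most $K$ distinct values. Then

$$\mathrm{Abs}^*(\mathcal C)\asymp\sqrt{KT\ln T\cdot\ln\frac{K\ln T}{\alpha}},$$

and Algorithm 1 attains this order.

**Hiding the source has a price.** Fix $\alpha$ and let $K=2$. If each score came tagged with its source, running Algorithm 1 on each source separately would give $O(\sqrt T)$ abstains. Removing the tags multiplies the optimum by $\sqrt{\log T\log\log T}$. In particular, the $O(\sqrt{T\log\log T})$ bound for i.i.d. streams fails for every safe algorithm already with two distributions.

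**Proof sketch.** One source produces only easy scores, and the other also produces borderline ones. Each tripling of the second source's share causes a new cold start, so one source can cause order $\log T$ of them. A logarithmic potential shows that it cannot cause more. See Appendix C.

## 6. Special Case III: Smooth streams

We now let the distribution change at every step, but limit how far it can concentrate.

**Definition 6.1.** Let $\gamma\in(0,1]$. A stream is $(K,\gamma)$-*smooth* if there is a probability measure $\mu$, unknown to the algorithm, with $f_t(U)\le K\mu(U)^\gamma$ for all $t$ and all Borel sets $U$.

For $\gamma=1$, this says that $df_t/d\mu\le K$. By Cauchy–Schwarz, densities with $L^2(\mu)$ norm at most $K$ satisfy the condition with $\gamma=1/2$.

**Theorem 5 (Smooth streams).** Let $2\le K\le(T/\beta)^\gamma$, and let $\mathcal C$ consist of the $(K,\gamma)$-smooth zero-shift streams. Then

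$$\mathrm{Abs}^*(\mathcal C)\asymp T\,\big(K(\beta/T)^\gamma\big)^{1/(2\gamma+1)},$$

and Algorithm 1 attains this order.

Thus a density bound of 2 already moves the exponent of $T$ from $1/2$ to $2/3$. As $\gamma$ varies, every exponent in $[2/3,1)$ occurs.

## 7. The General Case

Let $\mathcal F$ be any nonempty family of atomless distributions, each giving mass $p$ to $(-\infty,\theta]$. An $\mathcal F$-*stream* has $f_t\in\mathcal F$ for all $t$. Write $\mathrm{conv}\,\mathcal F$ for the set of finite mixtures from $\mathcal F$. Call an interval *anchored* if $\theta$ is one of its endpoints.

**Definition 7.1 (Ladder dimension).** Let $0<\varepsilon\le\bar p/10$. An $\varepsilon$-*ladder* of length $d$ consists of $g_1,\dots,g_d\in\mathrm{conv}\,\mathcal F$ and anchored intervals $U_1,\dots,U_d$ such that

$$g_j(U_j)=\varepsilon\quad\text{and}\quad\sum_{i<j}g_i(U_j)^2\le\varepsilon^2\qquad\text{for all }j.$$

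Let $d(\varepsilon)\in[1,\infty]$ be the supremum of the lengths of $\varepsilon$-ladders, and set

$$\Psi_T(\mathcal F)=\sup_{0<\varepsilon\le\bar p/10}\min\{\varepsilon T,\ d(\varepsilon)/\varepsilon\}.$$

Each rung puts mass $\varepsilon$ next to the threshold, in a region about which the earlier rungs say little. This is a fixed-scale form of the distributional eluder dimension of Jin et al. (2021), applied to the convex hull.

**Theorem 6 (Main result for Algorithm 1).** The following hold for every $\mathcal F$.

(a) Every algorithm that is safe on all zero-shift streams, even one designed for $\mathcal F$, has $\mathbb E[\text{Abstains}]\ge c\,\Psi_T(\mathcal F)$ on some $\mathcal F$-stream.

(b) On every $\mathcal F$-stream, Algorithm 1 has $\mathbb E[\text{Abstains}]\le C\beta(\ln T)^3\,\Psi_T(\mathcal F)$.

(c) Fix $\alpha$. Algorithms safe on all zero-shift streams can achieve $o(T)$ expected abstains uniformly over $\mathcal F$-streams if and only if $d(\varepsilon)<\infty$ for every $\varepsilon$. In that case, Algorithm 1 does so.

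**Gaussian scores are already hard.** Let $\mathcal F$ contain all normal distributions with $p$th quantile $\theta$. Given $j-1$ rungs, choose $U_j$ short enough for the second ladder condition. Then choose the variance of $g_j$ to satisfy the first. Hence $d(\varepsilon)=\infty$, and safety on all zero-shift streams forces linear abstention on some Gaussian stream.

**Proof sketch.** For (a), we play each rung for about $\varepsilon^{-2}$ steps. The data then cannot rule out that the threshold is the other endpoint of $U_j$.

Part (b) has to bridge a gap. The ladder condition involves a sum of *squared* masses, which is the evidence available to someone who knows which past samples were informative. Algorithm 1 only controls unweighted sums over blocks. Lemma 5 shows that any stream on which it abstains often can be thinned and remixed into a long ladder. See Appendix D.

## 8. Comparison with the Pooled Confidence Sequence

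The basic rule of Sun et al. (2024, Theorem 2) pools all $n=t-1$ past scores. It abstains when $S_t$ lies between their empirical quantiles at levels $p\pm2u_n(\alpha)$. Their Equation (2) gives $u_n(\alpha)\ge2/\sqrt n$.

**Proposition 7.** For every positive integer $N\le\sqrt T$, there is a zero-shift stream with $N$ distinct distributions and $N-1$ change points on which the pooled rule has $\mathbb E[\text{Abstains}]\ge cN\sqrt T$. For $2\le K\le\sqrt T$, the stream with $N=\lfloor K^{1/2}T^{1/4}\rfloor$ is $(K,1)$-smooth.

This gives the lower bounds for the pooled CS in Table 1. Pooling is costly because old, uninformative samples still contribute noise of order $\sqrt T$ to the ranks.

## 9. Related Work

**Quantile inference.** The model and the use of a CS for abstention are due to Sun et al. (2024), who build on Howard and Ramdas (2022). They note that validity needs only a common quantile. Confidence sets from multiscale sign tests appear in Dümbgen and Johns (2004), and scale-dependent calibration in Dümbgen and Spokoiny (2001). Shekhar and Ramdas (2023) intersect confidence sets over windows to detect changes. Devroye et al. (2023) and Einmahl and He (2026) study inference from heterogeneous batch data. Liang et al. (2026) obtain near-minimax coverage regret when the quantile may move. That setting has neither abstention nor a no-mistake guarantee.

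**Learning with abstention.** Our safety requirement is that of "knows what it knows" learning (Li et al., 2008). Goel et al. (2023) and Blanchard et al. (2026a) study mistakes and abstentions under adversarial injections. These learners receive labels, whereas ours knows only the anomaly rate.

**Smoothness and eluder dimension.** Definition 6.1 comes from smoothed online learning (Haghtalab et al., 2021; Blanchard et al., 2026b). With feedback, a bounded density ratio allows $\widetilde O(\sqrt T)$ error even when the reference measure is unknown (Xie et al., 2023; Block et al., 2024). Theorem 5 shows that this fails without labels. Eluder dimension (Russo and Van Roy, 2013; Jin et al., 2021) usually gives only upper bounds, and Xie et al. (2023) show that it can be loose under bounded density ratios. Here it also gives a lower bound for every family.

**Techniques.** Theorem 1 uses the hypercube method of Assouad (1983). The potential in Theorem 4 is analogous to the elliptical potential (Abbasi-Yadkori et al., 2011).

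## 10. Discussion

Equality of quantiles is enough for a confidence sequence to stay valid. It does not make the confidence sequence useful, which depends on how often new mass can appear near the threshold.

The rates in Theorems 3–5 are sharp even against algorithms that only need to be safe within the class. Theorem 6 leaves a polylogarithmic gap, and its lower bound uses safety on all zero-shift streams. We assume independent scores and a known horizon, and we have not optimized the dependence on $p$.

# Supplementary Materials

## A. Analysis of Algorithm 1

For a set of times $W$, write $f_W=\sum_{s\in W}f_s$. Hoeffding's inequality bounds each tail of $Z_B(x)-\mathbb EZ_B(x)$ at distance $a$ by $e^{-2a^2/|B|}$.

**Proof of Proposition 2.** We have $\mathbb EZ_B(\theta)=0$. There are at most $T/n$ dyadic blocks of length $n$. So the probability that $|Z_B(\theta)|>b_{|B|}$ for some $B$ is at most

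$$\sum_{n\le T\text{ a power of two}}\frac Tn\cdot2\Big(\frac{n\alpha}T\Big)^2\le4\alpha^2\le\alpha.$$

Each $Z_B$ is nondecreasing. Outside this event, output 1 therefore implies $S_t>\theta$, and output 0 implies $S_t<\theta$. ∎

The next two lemmas reduce the count of abstains to a deterministic problem.

**Definition A.1.** For $\lambda\ge1$, a $\lambda$-*funnel* is a sequence of anchored intervals $V_1\supseteq\dots\supseteq V_{T+1}$ with $f_B(V_t)\le\lambda b_{|B|}$ for all $t$ and all dyadic $B\subseteq[t-1]$. Its *mass* is $\sum_{t\le T}f_t(V_t)$.

**Lemma 1.** Suppose that, for every $\lambda\ge1$, every $\lambda$-funnel has mass at most $\lambda\rho$. Then Algorithm 1 has $\mathbb E[\text{Abstains}]\le5\rho$.

*Proof.* The sets

$$V_t^\lambda=\{x>\theta:\ f_B((\theta,x])\le\lambda b_{|B|}\text{ for all dyadic }B\subseteq[t-1]\}$$

form a $\lambda$-funnel. They increase to $(\theta,\infty)$ as $\lambda\to\infty$.

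If $x>\theta$ is outside $V_t^\lambda$, some past block has $\mathbb EZ_B(x)>\lambda b_{|B|}$. Abstaining on $S_t=x$ requires $Z_B(x)\le b_{|B|}$. Since $2b_n^2/n\ge2\ln20>5$, this has probability at most $e^{-5(\lambda-1)^2}$.

The score $S_t$ is independent of the past. Splitting $(\theta,\infty)$ into $V_t^2$ and the sets $V_t^{\lambda+1}\setminus V_t^\lambda$ bounds the expected number of abstains above $\theta$ by

$$2\rho+\sum_{\lambda=2}^\infty(\lambda+1)\rho\,e^{-5(\lambda-1)^2}\le2.5\rho.$$

The same argument applies below $\theta$. ∎

For a power of two $\ell\le T$, list the dyadic blocks of length $\ell$ in order as $B_1,B_2,\dots$. Given $\lambda$, define

$$w_\ell=\sup\sum_jf_{B_j}(U_j\setminus U_{j+1}),\tag{1}$$

where the supremum is over Borel sets $U_1\supseteq U_2\supseteq\cdots$ with $f_{B_j}(U_j)\le\lambda b_\ell$ for all $j$.

Since $\ln(T/(n\alpha))\ge\ln20$, we have $b_{n/2}\le0.8\,b_n$. Summing over powers of two gives

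$$\sum_{\ell\le n}b_\ell\le5b_n.\tag{2}$$

**Lemma 2.** For every power of two $n\le T$, the mass of a $\lambda$-funnel is at most $5\lambda(T/n)b_n+2\sum_{\ell\le n}w_\ell$.

*Proof.* Write $V_B=V_{1+\max B}$ and $u(B)=\sum_{s\in B}f_s(V_s)-f_B(V_B)$. Partition $[T]$ into $\lfloor T/n\rfloor$ dyadic blocks of length $n$ and at most one of each smaller length. The mass is the sum of $f_B(V_B)+u(B)$ over this partition. By (2), the terms $f_B(V_B)$ total at most $\lambda(T/n+4)b_n\le5\lambda(T/n)b_n$.

If $B$ has left half $B'$ and right half $B''$, then $V_B=V_{B''}$. Hence

$$u(B)=u(B')+u(B'')+f_{B'}(V_{B'}\setminus V_{B''}).$$

Expand this identity down to single times. For each $\ell<n$, the terms $f_{B'}(V_{B'}\setminus V_{B''})$ with $|B'|=\ell$ total at most $w_\ell$, by taking $U_j=V_{B_j}$ in (1). The terms $u(\{s\})=f_s(V_s\setminus V_{s+1})$ total at most $w_1$, by taking $U_s=V_s$. The latter choice is allowed because $f_s(V_s)\le1\le\lambda b_1$. ∎

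## B. Proof of Theorem 1

We use the standard facts that $1+\chi^2$ is multiplicative over independent coordinates, and that

$$Q(A)\le\sqrt{(1+\chi^2(Q\|P))\,P(A)},\qquad \mathrm{TV}(P,Q)\le\tfrac12\sqrt{\chi^2(Q\|P)}.\tag{3}$$

Both inequalities follow from Cauchy–Schwarz. The algorithm's random seed is an independent coordinate and does not affect $\chi^2$.

**Lemma 3.** If $\xi\sim\mathrm{Bin}(L,\varepsilon)$ and $\varepsilon L\ge1$, then every event $A$ satisfies $\mathbb E[\xi\mathbf 1_{A^c}]\ge\varepsilon L\big(1-\sqrt{2\mathbb P(A)}\big)$.

*Proof.* Apply Cauchy–Schwarz to $\mathbb E[\xi\mathbf 1_A]$, using $\mathbb E\xi^2\le\varepsilon L+(\varepsilon L)^2\le2(\varepsilon L)^2$. ∎

**Flipping one digit.** Let $\omega^j$ be $\omega$ with its $j$th digit flipped. This moves $\theta$ by $2\cdot3^{-j}$. For $i\le j$, it leaves $J_i$ unchanged and changes each outer mass of $g_i$ by $2\varepsilon3^{i-j}$. The outer masses are at least $\bar p/2$, so the two versions of $g_i$ have $\chi^2$-divergence at most $16\varepsilon^29^{i-j}/\bar p$ in either direction. The two laws of the first $jL$ scores therefore satisfy

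$$1+\chi^2\le X:=\exp(18L\varepsilon^2/\bar p).\tag{4}$$

**Proof of (a).** Here $X\le(N/\alpha)^{1/3}$. Call a score a *probe sample* of stage $j$ if it arrives in that stage and lies in $P_j$. Define two kinds of events.

- $G_j$: no probe sample of any stage $i<j$ receives its wrong label $\omega_i$.
- $A_j^b$, for $b\in\{0,1\}$: some probe sample of stage $j$ receives the label $b$.

These events are determined by time $jL$. Their definitions involve only $\omega_1,\dots,\omega_{j-1}$, so they are the same events for $\omega$ and $\omega^j$.

Let $a_j(\omega)=\mathbb P_\omega(G_j\cap A_j^{\omega_j})$. For fixed $\omega$, these $N$ events are disjoint, and each implies a mistake. Safety gives $\sum_ja_j(\omega)\le\alpha$. By (3) and (4),

$$\mathbb P_\omega(G_j\cap A_j^{1-\omega_j})\le\sqrt{Xa_j(\omega^j)}.$$

Safety also gives $\mathbb P_\omega(G_j^c)\le\alpha$. Average over uniform $\omega$ and $j$. By Jensen's inequality, the average of $\mathbb P_\omega(A_j^0\cup A_j^1)$ is at most

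$$\alpha+\alpha/N+\sqrt{X\alpha/N}\le0.1+20^{-1/3}<0.47.$$

Outside $A_j^0\cup A_j^1$, the algorithm abstains on every probe sample of stage $j$. The number of probe samples is $\mathrm{Bin}(L,\varepsilon)$. Lemma 3 and Jensen's inequality show that the average number of abstains per stage is at least $\varepsilon L(1-\sqrt{0.94})\ge\varepsilon L/40$. ∎

**Proof of (b).** Here $X\le e^{1/3}$. Fix a time $t$ in stage $j$. Under both $\omega$ and $\omega^j$, the event $S_t\in P_j$ has probability $\varepsilon$, and given this event $S_t$ is uniform on $P_j$. By (3), the two conditional laws of $S_1,\dots,S_t$ have total variation distance at most $1/3$.

The correct labels are opposite. So the two conditional probabilities of outputting the correct label sum to at most $4/3$. On average over $\omega$, time $t$ is thus a mistake or an abstain with probability at least $\varepsilon/3$. Sum over the $NL$ times. ∎

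We will always choose the parameters as follows.

**Lemma 4.** Let $c_1=\bar p/54$, $L_0=\lceil c_1^{-2}\rceil$ and $T\ge L_0$. Given a real $N_0\in[1,T]$, set

$$N=\lfloor\min(N_0,T/L_0)\rfloor,\qquad L=\lfloor T/N\rfloor,\qquad\varepsilon=c_1\min\Big\{1,\sqrt{\ln(N/\alpha)/L}\Big\}.$$

Then $\varepsilon\le2c_1R(N_0)/T$. For every $m$ with $3^m\varepsilon\le\bar p/2$, including $m=1$, any algorithm that is safe on the resulting Cantor streams has $\mathbb E[\text{Abstains}]\ge cR(N_0)$ on one of them.

*Proof.* We have $L\ge L_0$ and $T/2\le NL\le T$. The bound on $\varepsilon$ follows from $L\ge T/(2N)$ and $N\le N_0$. Also $\varepsilon L\ge c_1\sqrt L\ge1$ and $54L\varepsilon^2\le\bar p\ln(N/\alpha)$. Theorem 1(a) gives at least $\varepsilon T/80\ge c_1R(N)/80$ abstains. Finally, $N\ge N_0/(2L_0)$ implies $R(N)\ge cR(N_0)$. ∎

## C. Proofs of Theorems 3, 4 and 5

In each upper bound we choose some $N_0\in[1,T]$, and apply Lemma 2 with the power of two $n\in(T/(2N_0),T/N_0]$. For this $n$,

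$$N_0b_n\le(T/n)b_n\le2\sqrt{N_0T\ln(N_0/\alpha)}.\tag{5}$$

By (2), (5), Lemmas 1 and 2, and the trivial bound $T$, we obtain the implication

$$w_\ell\le CN_0\lambda b_\ell\ \text{ for all }\ell,\lambda\quad\Longrightarrow\quad\mathbb E[\text{Abstains}]\le C'R(N_0).\tag{6}$$

### C.1. Proof of Theorem 3

*Upper bound.* In (1), at most $H$ blocks straddle a change, and each contributes at most $\lambda b_\ell$. The blocks inside one stationary segment are consecutive and have the same measure $f_{B_j}$. Their terms telescope to at most $\lambda b_\ell$. Hence $w_\ell\le(2H+1)\lambda b_\ell$, and (6) applies with $N_0=H+1$.

*Lower bound.* Apply Lemma 4 with $N_0=H+1$ and $m=1$. The streams have $N-1\le H$ changes. ∎

### C.2. Proof of Theorem 4

For $T\ge T_0$, the claimed rate equals $R(K\ln T)$.

*Upper bound.* Let the sources be $h_1,\dots,h_K$. Given sets $U_j$ as in (1), put

$$v_{jk}=h_k(U_j)+1/T,\qquad r_j=\sum_k\ln(v_{jk}/v_{j+1,k}).$$

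Each logarithm is nonnegative, and telescoping gives $\sum_jr_j\le K\ln(T+1)$. The inequality $1-z\le\ln(1/z)$ gives

$$h_k(U_j\setminus U_{j+1})=v_{jk}-v_{j+1,k}\le r_jv_{jk}.$$

The measure $f_{B_j}$ is a sum of $\ell$ source distributions. Therefore

$$f_{B_j}(U_j\setminus U_{j+1})\le r_j\big(f_{B_j}(U_j)+\ell/T\big)\le2\lambda b_\ell r_j.$$

So $w_\ell\le2\lambda b_\ell K\ln(T+1)$, and (6) applies with $N_0=K\ln T$.

*Lower bound.* Apply Lemma 4 with $m=\lfloor(\ln T)/6\rfloor$ and $N_0=(K-1)m\asymp K\ln T$. The hypothesis gives $N_0\ln(N_0/\alpha)\le2\sqrt T\ln^2T$, so $\varepsilon\le3c_1T^{-1/4}\ln T$. Since $3^m\le T^{1/5}$, we have $3^m\varepsilon\le\bar p/2$ for $T\ge T_0$.

Define
$$h_0=p\,\mathrm{Unif}[-1,0)+(1-p)\,\mathrm{Unif}(1,2].$$
If $k$ is the last index in the run of $j$, then $J_j=J_k$ and

$$g_j=3^{j-k}g_k+(1-3^{j-k})h_0.$$

There are at most $K-1$ runs. For each $\omega$, the Cantor stream is thus obtained by choosing one of at most $K$ sources independently at each time. So it is an average of streams in $\mathcal C$, all with the same threshold.

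An algorithm that is safe on $\mathcal C$ is therefore safe on the Cantor streams. Its expected abstains on them are at most its worst case over $\mathcal C$. Lemma 4 completes the proof. ∎

### C.3. Proof of Theorem 5

Put
$$\varepsilon_0=\big(K(\beta/T)^\gamma\big)^{1/(2\gamma+1)}\le1,\qquad N_0=\varepsilon_0^2T/\beta=(K^2T/\beta)^{1/(2\gamma+1)}.$$
Then $KN_0^{-\gamma}=\varepsilon_0$ and $1\le(T/\beta)^{1/3}\le N_0\le T$. It follows that

$$\beta/6\le(\beta-\ln\beta)/3\le\ln(N_0/\alpha)\le\beta.$$

Hence $T\varepsilon_0/\sqrt6\le R(N_0)\le T\varepsilon_0$.

*Upper bound.* The sets $U_j\setminus U_{j+1}$ in (1) are disjoint, and there are at most $T/\ell$ of them. Smoothness and concavity give $w_\ell\le K\ell(T/\ell)^{1-\gamma}=KT(\ell/T)^\gamma$. Summing the geometric series gives

$$\sum_{\ell\le n}w_\ell\le CKTN_0^{-\gamma}=CT\varepsilon_0.$$

Lemmas 1 and 2, together with (5), give $\mathbb E[\text{Abstains}]\le CT\varepsilon_0$.

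*Lower bound.* For $m=1$, we have $g_j\le h_0+3\varepsilon\nu_j$ as measures, where $\nu_j=\mathrm{Unif}(I_j)$. Let $\mu=\frac23h_0+\frac1{3N}\sum_j\nu_j$. Then

$$h_0(U)\le\tfrac32\mu(U)^\gamma,\qquad \nu_j(U)\le\min\{1,3N\mu(U)\}\le3N^\gamma\mu(U)^\gamma.$$

So $g_j(U)\le(\frac32+9\varepsilon N^\gamma)\mu(U)^\gamma$. Since $K\ge2$, the Cantor streams with $m=1$ are $(K,\gamma)$-smooth whenever

$$\varepsilon N^\gamma\le K/36.\tag{7}$$

The parameters of Lemma 4 satisfy (7), because $\varepsilon\le2c_1\varepsilon_0\le KN_0^{-\gamma}/54$ and $N\le N_0$. That lemma gives the lower bound. ∎

### C.4. Two remarks on the lower bounds

*Allowing mistakes saves little.* Replacing $\varepsilon$ by the smaller value $c_1/\sqrt L$ keeps each construction valid for its class. Theorem 1(b) then gives worst-case $\mathbb E[\text{Mistakes}+\text{Abstains}]\ge c\sqrt{N_0T}$ for every algorithm.

*Gaps in the supports are inessential.* Sun et al. assume unique quantiles. To meet this assumption, mix each distribution with weight $\eta$ of the unit-variance Gaussian whose $p$th quantile is $\theta$. This preserves all three classes. For smoothness, mix $\mu$ in the same way and use concavity. The law of the stream changes by at most $T\eta$ in total variation, so the lower bounds persist as $\eta\to0$.

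## D. Proof of Theorem 6

### D.1. Lower bound

For $T\ge T_0$, the choice $\varepsilon=1/T$ is allowed and shows that $\Psi_T(\mathcal F)\ge1$. Smaller values contribute less than 1, so we may assume $\varepsilon\ge1/T$.

Take an $\varepsilon$-ladder of length $d$. Let $L=\min\{T,\lfloor\bar p/(5\varepsilon^2)\rfloor\}$. Since $\varepsilon\le\bar p/10$, we have $\varepsilon L\ge1$. Play the first $d'=\min\{d,\lfloor T/L\rfloor\}$ rungs for $L$ steps each, and then continue with the last of them.

Fix $j\le d'$, and let $x_j$ be the endpoint of $U_j$ other than $\theta$. It is finite because $\varepsilon<\bar p$. For $i\le j$, we have $g_i((-\infty,x_j])=p\pm g_i(U_j)\in(0,1)$. Rescale $g_i$ separately on the two sides of $x_j$ to obtain $g_i'$ with $g_i'((-\infty,x_j])=p$. Then

$$\chi^2(g_i\|g_i')=\frac{g_i(U_j)^2}{p(1-p)}\le\frac{2g_i(U_j)^2}{\bar p}.$$

Playing $g_1',\dots,g_j'$ for $L$ steps each, and then continuing with $g_j'$, gives a zero-shift stream with threshold $x_j$. By the ladder conditions, the first $jL$ scores of the two streams satisfy $1+\chi^2\le\exp(4L\varepsilon^2/\bar p)\le e^{4/5}$.

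The two streams assign opposite labels to the interior of $U_j$. Consider the scores of stage $j$ that lie in $U_j$, under the original stream. By safety on that stream, one of them gets the wrong label with probability at most $\alpha$. By (3) and safety on the alternative stream, one of them gets the correct label with probability at most $\sqrt{e^{4/5}\alpha}$. These bounds sum to less than $0.47$. By Lemma 3, stage $j$ has at least $\varepsilon L/40$ expected abstains.

We have $d'L\ge\min\{T/2,\ \bar pd/(10\varepsilon^2)\}$. The total is therefore at least

$$c\min\{\varepsilon T,\ d/\varepsilon\}.\tag{8}$$

Each $g_j$ is a finite mixture, so the original stream is an average of $\mathcal F$-streams. One of them also satisfies (8). Optimizing over $\varepsilon$ and the ladder proves (a). ∎

### D.2. Extracting a ladder

**Lemma 5.** Fix an $\mathcal F$-stream and $\kappa\ge1$. Let $V_1\supseteq V_2\supseteq\cdots$ be anchored intervals such that

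$$f_W(V_t)\le\kappa\sqrt{|W|}\quad\text{for every }t\text{ and every interval of times }W\subseteq[t-1].\tag{9}$$

Put $\Lambda=\log_2(2T)$ and $\Gamma=400\kappa^2\Lambda^2$. For an integer $1\le n<T$, let
$$\Phi_n=\sum_{n<t\le\min(2n,T)}f_t(V_t).$$
If $0<\varepsilon\le\bar p/10$ and $\Phi_n\ge4\varepsilon n$, then $\varepsilon^2n\le\Gamma d(\varepsilon)$.

*Proof.* Let $D=\lfloor\varepsilon^2n/(8\kappa\Lambda)^2\rfloor$. If $D=0$, the claim follows from $d(\varepsilon)\ge1$. Otherwise, set $\ell=n/D$. Then

$$\varepsilon\ell\ge1,\qquad\frac{\kappa\sqrt D}{\varepsilon\sqrt n}\le\frac1{8\Lambda}.\tag{10}$$

*Step 1: Groups of comparable mass.* Scan the times after $n$, closing a group as soon as its sum of $f_t(V_t)$ reaches $\varepsilon\ell$. Each term is at most $1\le\varepsilon\ell$, so each group has sum at most $2\varepsilon\ell$. Since $\Phi_n\ge4D\varepsilon\ell$, at least $2D$ groups close by time $\min(2n,T)$.

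Their total length is at most $n=D\ell$, so at least $D$ of them have length at most $\ell$. List $D$ such groups in time order as $W_1,\dots,W_D$, and put $Y_k=V_{\min W_k}$. By nesting, $f_{W_k}(Y_k)\ge\varepsilon\ell$.

*Step 2: Padding to equal length.* Let $h=f_{[n]}/n$. By (9), $h(Y_k)\le\kappa/\sqrt n$ for all $k$. Define

$$g_k=\frac{f_{W_k}}\ell+\Big(1-\frac{|W_k|}\ell\Big)h\ \in\ \mathrm{conv}\,\mathcal F.$$

Then $g_k(Y_k)\ge\varepsilon$. Since $g_k$ is atomless, there is an anchored interval $U_k\subseteq Y_k$ with $g_k(U_k)=\varepsilon$. For $k<j$, put $m_{kj}=g_k(Y_j)/\varepsilon$. This is nonincreasing in $j$, and $g_k(U_j)\le\varepsilon m_{kj}$.

*Step 3: A bound at each lag.* Fix $1\le r<D$. Split $[D-r]$ into at most $D/r$ consecutive runs, each of length at most $r$. For a run starting at $k_0$, let $\widehat W$ be the smallest interval of times containing its groups.

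The interval $\widehat W$ ends before $W_{k_0+r}$ begins, and $Y_{k+r}\subseteq Y_{k_0+r}$ for each $k$ in the run. By (9), the sum of $f_{W_k}(Y_{k+r})$ over the run is at most $\kappa|\widehat W|^{1/2}$. The intervals $\widehat W$ are disjoint and have total length at most $n$. Cauchy–Schwarz gives

$$\sum_{k\le D-r}f_{W_k}(Y_{k+r})\le\kappa\sqrt{nD/r}.$$

Adding the contribution of $h$ and using (10), we get

$$\sum_{k\le D-r}m_{k,k+r}\le\frac{\kappa\sqrt D}{\varepsilon\sqrt n}\Big(\frac D{\sqrt r}+\sqrt D\Big)\le\frac D{4\Lambda\sqrt r}.\tag{11}$$

*Step 4: From sums to sums of squares.* Let $\rho_k=\sum_r\sqrt r\,m_{k,k+r}$, where $r$ ranges over the powers of two with $r\le D-k$. At most $\Lambda$ values of $r$ occur, so (11) gives $\sum_k\rho_k\le D/4$. Hence the set $G=\{k:\rho_k\le1/2\}$ has at least $D/2$ elements.

For $k\in G$, group the lags $j-k$ into the ranges $[r,2r)$. Monotonicity in $j$ gives

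$$\sum_{j>k}m_{kj}^2\le\sum_rr\,m_{k,k+r}^2\le\rho_k^2\le\frac14.$$

So at most $|G|/4$ indices $j\in G$ have $\sum_{k\in G,\,k<j}m_{kj}^2>1$. Delete them from $G$. The remaining pairs $(g_k,U_k)$, in order, form an $\varepsilon$-ladder. Thus

$$d(\varepsilon)\ge\frac{3D}8\ge\frac3{16}\cdot\frac{\varepsilon^2n}{64\kappa^2\Lambda^2}\ge\frac{\varepsilon^2n}\Gamma.\qquad∎$$

### D.3. Proof of (b) and (c)

We count the abstains above $\theta$, since the other side is symmetric. Let

$$V_t=\{x>\theta:\ f_B((\theta,x])\le2\sqrt{\beta|B|}\text{ for all dyadic }B\subseteq[t-1]\}.$$

We have $b_n\le\sqrt{\beta n}$. By Hoeffding's inequality, the algorithm abstains on a given score $x>\theta$ outside $V_t$ with probability at most $e^{-2\beta}\le1/T$. The expected number of abstains above $\theta$ is therefore at most

$$1+\sum_tf_t(V_t)\le2+\sum_{n<T\text{ a power of two}}\Phi_n.\tag{12}$$

Every interval of times $W$ is a disjoint union of dyadic blocks, with at most two of each length. Since $4/(1-2^{-1/2})<14$, condition (9) holds with $\kappa=14\sqrt\beta$.

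**Part (b).** If $\Phi_n>0$, take $\varepsilon=\bar p\,\Phi_n/(10n)$. This is at most $\bar p/10$ and satisfies $4\varepsilon n\le\Phi_n$. Lemma 5 gives

$$\varepsilon n\le\min\{\varepsilon T,\ \Gamma d(\varepsilon)/\varepsilon\}\le\Gamma\,\Psi_T(\mathcal F).$$

So $\Phi_n\le10\Gamma\Psi_T(\mathcal F)/\bar p$. There are at most $\Lambda$ such terms in (12), and $\Psi_T(\mathcal F)\ge1$. This proves (b).

**Part (c).** If $d(\varepsilon)=\infty$ for some $\varepsilon$, then (8) gives at least $c\varepsilon T$ abstains for all large $T$.

Suppose instead that every $d(\varepsilon)$ is finite, and fix $\varepsilon$. By Lemma 5, $\Phi_n<4\varepsilon n$ whenever $n>\Gamma d(\varepsilon)/\varepsilon^2$. For smaller $n$, use $\Phi_n\le n$. The right side of (12) is then at most

$$2+2\Gamma d(\varepsilon)/\varepsilon^2+8\varepsilon T.$$

For fixed $\alpha$, we have $\Gamma=O(\ln^3T)$. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

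## E. Proof of Proposition 7

Take any Cantor stream with $m=1$, $L=\lfloor T/N\rfloor$ and $\varepsilon=c_1N/\sqrt T$, where $c_1=\bar p/54$. Then $3\varepsilon\le\bar p/2$ and $\varepsilon L\le c_1\sqrt T$.

Fix a time $t$ in stage $j$ with $n=t-1\ge T/4$. The expected number of earlier scores in $I_j$ is at most

$$L\sum_{i\le j}\varepsilon3^{i+1-j}\le4.5\,\varepsilon L\le\sqrt n/12.$$

By the inequalities of Markov and Hoeffding, the following both hold with probability at least $1-1/12-2e^{-8}>1/2$.

- At most $\sqrt n$ earlier scores lie in $I_j$.
- The number of earlier scores at most $\theta$ is within $2\sqrt n$ of $pn$.

Recall that $\theta\in I_j$. On this event, for every $x\in I_j$, the number of earlier scores at most $x$ is within $3\sqrt n$ of $pn$. For $T\ge T_0$, the pooled interval contains all points between the order statistics of ranks $\lceil pn-4\sqrt n\rceil$ and $\lfloor pn+4\sqrt n\rfloor$. So it contains $I_j$.

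The score $S_t$ is independent of the past and falls in $I_j$ with probability $3\varepsilon$. Since $NL\ge T/2$, there are at least $T/5$ such times $t$. Therefore

$$\mathbb E[\text{Abstains}]\ge3\varepsilon T/10\ge cN\sqrt T.$$

Finally, if $N\le K^{1/2}T^{1/4}$, then $\varepsilon N\le c_1K\le K/36$. By (7), the stream is $(K,1)$-smooth. ∎
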